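# A Simpler Proof of Label Permutation Recovery in the Generalized Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairing of responses with predictors can be lost when data sets are merged. Fang and Li (2022) gave conditions under which maximum likelihood restores it in a generalized linear model with multivariate responses, when neither the coefficients nor the number of mismatches is known. We give a simpler proof of their theorem. It rests on one elementary bound for the likelihood ratio over an affine space, valid for every design. The statement needs one repair. The original proof uses a growth condition on the natural parameters which the theorem omits, and we show by example that the theorem is false as printed. We prove both of its conclusions under a weaker form of that condition.

## 1 Introduction

Regression on merged files may attach responses to the wrong units. The question of undoing such a shuffle goes back to DeGroot et al. (1971). We study it for responses from an exponential family, which includes counts and binary outcomes. Our subject is the main result of Fang and Li (2022), their Theorem 4.3. All references to that paper are to its arXiv version.

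**Related work.** For linear models, permutation recovery is studied by Pananjady et al. (2018) and Lufkin et al. (2024), and prediction error by Pananjady et al. (2017). Wang et al. (2020) treat generalized linear models with one response, and prove recovery when the coefficients are known.

Fang and Li allow many responses and unknown coefficients, and theirs is the only earlier argument we know for this result. For permutations near the truth, they locate both the population maximizer and the sample maximizer through Hessian and gradient estimates. For distant permutations, they confine the maximizer to a ball, bound the variance of the likelihood from both sides, and combine a covering net with two tail bounds. We keep four of their ideas: the division into two situations, the counting of permutations by Hamming distance, the comparison of two permutations at the same coefficients, and the use of assumption A2 to obtain curvature.

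Controlling maximum likelihood through square roots of likelihood ratios and brackets is classical (Wong and Shen, 1995). The closest result to our Lemma A.1 is due to Chardon et al. (2026), who use hyperplane arrangements to obtain a sharp design-free bound for logistic regression. Baraud and Chen (2020) give design-free Hellinger bounds in exponential families for a robust estimator. Lemma A.2 uses self-concordance in the sense of Bach (2010), which Liu et al. (2024) study for exponential families. Both lemmas are proved here in full.

**Contributions.** Half of a log-likelihood ratio, plus the Bhattacharyya distance, equals the log-likelihood ratio at the midpoint. For a fixed permutation the midpoints form an affine space, so Lemma A.1 controls all coefficient matrices at once. The resulting inequality excludes distant permutations, and it also supplies the coefficient error needed for near ones. No maximizer under a wrong permutation has to be located, or even to exist. The restricted parameter space, the net, the variance bounds and the two tail regimes all disappear.

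We add one hypothesis to the printed statement, A3 below. Example 3.1 shows that it cannot simply be dropped.

**Outline.** Section 2 gives the model, Section 3 the results, and Section 4 concludes. Appendix A proves the theorem. Appendix B concerns only the role of A3.

## 2 Permutation Problem

**Model.** Let $f_\lambda(y)=\exp\{y\lambda-\psi(\lambda)+c(y)\}$, $\lambda\in\mathbb R$, be a fixed nondegenerate exponential family. The design $X\in\mathbb R^{n\times p}$ has rows $\mathbf x_i^T$, and $B^\sharp\in\mathbb R^{p\times m}$ has columns $\mathbf b_l^\sharp$. We observe $Y=\Pi^\sharp Y^\sharp$, where $\Pi^\sharp$ is a permutation matrix. The entries $Y^\sharp[i,l]$ are independent, with natural parameters $\lambda_{il}=\mathbf x_i^T\mathbf b_l^\sharp$ and means $\mu_{il}=\psi'(\lambda_{il})$. Put

$$L(\Pi,B)=\sum_{i,l}\big\{Y[i,l]\,\mathbf x_{\Pi(i)}^T\mathbf b_l-\psi(\mathbf x_{\Pi(i)}^T\mathbf b_l)\big\},\qquad \Lambda(\Pi,B)=\mathbb E L(\Pi,B).$$

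The estimator $\hat\Pi$ maximizes $\sup_B L(\Pi,B)$, and $\hat B$ maximizes $L(\hat\Pi,B)$.

**Notation.** Let $d=d(\Pi,\Pi^\sharp)$ be the Hamming distance, and set

$$x=\max_i\|\mathbf x_i\|,\quad \lambda_{\max}=\max_{i,l}|\lambda_{il}|,\quad \kappa=\min_{i,l}\psi''(\lambda_{il}),\quad V=\max_{i,l}\psi''(\lambda_{il}),\quad M=V+\max_{i,l}|\mu_{il}|.$$

Fang and Li write $x_{max},\psi''^{\sharp}_{min},\psi''^{\sharp}_{max},\psi^\sharp_{cb}$ for $x,\kappa,V,M$. Their formulas for the last three are the Poisson ones. We follow their verbal description in terms of extreme variances and means, taking means in absolute value.

## 3 Recovery Analysis when $B^\sharp$ is unknown

### 3.1 Permutation Recovery

**Information Gap.** For each $\Pi$, let

$$G(\Pi)=\Lambda(\Pi^\sharp,B^\sharp)-\Lambda(\Pi,B^\sharp),\qquad \Delta(\Pi)=\Lambda(\Pi^\sharp,B^\sharp)-\sup_B\Lambda(\Pi,B)\le G(\Pi).$$

**Variance.** Let $v_{ij}=\sum_l\psi''(\lambda_{il})(\lambda_{il}-\lambda_{jl})^2$, $v_{\min}=\min_{i\ne j}v_{ij}$ and $v_\Pi=\sum_i v_{\Pi^\sharp(i)\Pi(i)}$.

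The first three assumptions below are those of Fang and Li.

- *A0.* $\psi''$ is monotone or bounded.
- *A1.* The entries of $X$ are at most a constant $C_0$ in absolute value.
- *A2.* There are a constant $c_1>0$ and a number $\gamma$, which may grow, such that for every unit vector $\mathbf b$ at least $n/\gamma$ rows satisfy $\mathbf x_i^T\mathbf b\ge c_1$, and at least $n/\gamma$ satisfy $\mathbf x_i^T\mathbf b\le -c_1$.
- *A3.* $\lambda_{\max}\le x(\log n)^{o(1)}$.

For a constant $c_0>0$, define

$$h=\frac{c_0n}{p\gamma\log n},\qquad \delta^*=\frac{\gamma\sqrt p\,\big(\sqrt{M(n-h)}+Mh\log n\big)}{n\kappa}.$$

This is the $\delta^*$ of their equation (13), with $h_{max}$ equal to the threshold $h$ of their theorem.

**Theorem 3.1.** *Assume A0–A3 and $p=O(n^a)$ with $a<1/2$. Suppose that, for some constants $c_0,K>0$,*

$$\Delta(\Pi)\ge K\max\Big\{\sqrt{(n+mp)\,mnVx^2\log n},\ (n\log n+mp)\,x\Big\}\quad\text{whenever } d>h, \tag{1}$$

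$$G(\Pi)\ge K\max\Big\{v_\Pi\sqrt{\log n/v_{\min}},\ mdMx\,\delta^*\Big\}\quad\text{whenever } 0<d\le h. \tag{2}$$

*Then, with probability tending to one, $\hat\Pi$ is unique and equals $\Pi^\sharp$. Moreover, for each $l\in[m]$,*

$$\|\hat{\mathbf b}_l-\mathbf b_l^\sharp\|=O_p\Big(\frac{\gamma\sqrt{pV}}{\kappa\sqrt n}\Big).$$

**Remark 3.1.** Fang and Li require $K$ to be large, and their rate has $M\ge V$ in place of $V$. Our proof does not use the first term of (2). Assumption A3 holds whenever the norms $\|\mathbf b_l^\sharp\|$ are bounded. The original proof (their Appendix E) restricts its deviation bounds to natural parameters of size $O(x)$ and then applies them at $B^\sharp$, so it presupposes A3.

### 3.2 On assumption A3

**Example 3.1.** Let $f_\lambda(y)\propto\exp(\lambda y-y^6)$ on the integers, and let $m=p=1$. There are $X$ and $B^\sharp$ satisfying A0–A2, and satisfying (1) and (2) for any given $c_0,K$ once $n$ is large, such that the maximizing permutation is not unique with probability tending to one. In fact every estimator errs with probability at least $1/2-o(1)$ for some $\Pi^\sharp$.

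For the standard families, little is lost by assuming A3.

**Proposition 3.2.** *(i) For Poisson and Bernoulli responses, A3 follows from the other hypotheses whenever (2) applies to some permutation, that is, whenever $h\ge2$. (ii) For Gaussian responses and large $K$, Theorem 3.1 holds without A3.*

## 4 Conclusion

A design-free likelihood ratio bound, applied at midpoints, replaces the separate analysis of the maximizer under each permutation. The recovery theorem holds once the growth of the natural parameters is restricted, and fails in general otherwise. We have not determined the weakest such restriction.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Buck, R. C. (1943). Partition of space. *Amer. Math. Monthly* 50, 541–544.

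Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

DeGroot, M. H., Feder, P. I. and Goel, P. K. (1971). Matchmaking. *Ann. Math. Statist.* 42, 578–593.

Fang, G. and Li, P. (2022). Regression with label permutation in generalized linear model. arXiv:2206.11775. Conference version: ICML 2023, PMLR 202, 9716–9760.

Liu, S., Ayoub, A., Sentenac, F., Tan, X. and Szepesvári, C. (2024). Almost free: self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112.

Lufkin, L., Wu, Y. and Xu, J. (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2017). Denoising linear models with permuted data. arXiv:1704.07461.

Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2018). Linear regression with shuffled data: statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64, 3286–3300.

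Wang, Z., Ben-David, E. and Slawski, M. (2020). Estimation in exponential family regression based on linked data contaminated by mismatch error. arXiv:2010.00181.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

## A Proof of Permutation Recovery: Theorem 3.1

Relabel the rows so that $\Pi^\sharp=\mathbf I$, and take $n$ large. The letters $c,C$ denote positive constants depending only on $\psi,C_0,c_0,c_1,K$. We write $u\preceq v$ when $u\le(\log n)^{o(1)}v$, with a deterministic $o(1)$ that is uniform in all indices, in $\Pi$ and in $B$. With $r=\max\{x,\lambda_{\max}\}$, the assumptions give

$$\gamma\ge1,\qquad c_1\le x\le C_0\sqrt p,\qquad r\preceq x.$$

We use one counting fact (Buck, 1943): $k$ hyperplanes divide an affine space of dimension at most $p$ into at most $\sum_{j\le p}\binom kj\le(k+1)^p$ cells.

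### A.1 Two lemmas

**Lemma A.1.** *Let $y_i\sim f_{\lambda_i}$, $i\in[n]$, be independent, with $n\ge17$, and put $\ell(\boldsymbol\theta)=\sum_i\log\{f_{\theta_i}(y_i)/f_{\lambda_i}(y_i)\}$. For every affine space $\mathcal A\subset\mathbb R^n$ of dimension at most $p$,*

$$\mathbb E\sup_{\boldsymbol\theta\in\mathcal A}e^{\ell(\boldsymbol\theta)/2}\le n^{3p}.$$

*Proof.* Let $R_i(t)=\{f_t(y_i)/f_{\lambda_i}(y_i)\}^{1/2}$, so that $\mathbb ER_i(t)^2=1$. Fix $u\ge1$. For $t>\lambda_i$, the events $\{R_i(t)>u\}$ are upper half-lines in $y_i$, each of probability at most $u^{-2}$. They are nested, so their union obeys the same bound. The same holds for $t<\lambda_i$. Hence

$$\mathbb E\sup_tR_i(t)\le1+\int_1^\infty2u^{-2}\,du=3.$$

Since $R_i$ is log-concave, it is unimodal, and so $\int_{\mathbb R}\mathbb E|R_i'(t)|\,dt\le6$. Cut $\mathbb R$ into $6n$ closed intervals, each carrying at most $1/n$ of this integral. As $\mathbb ER_i(t)\le1$, each such interval $I$ satisfies $\mathbb E\sup_IR_i\le1+1/n$.

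For every coordinate $\theta_i$ that is not constant on $\mathcal A$, draw the hyperplanes on which it equals one of its cut points. They divide $\mathcal A$ into at most $(6n^2)^p$ closed cells, and on each cell every coordinate stays in a single interval. By independence, the expectation in the lemma is at most $(6n^2)^p(1+1/n)^n\le n^{3p}$. ∎

The Kullback–Leibler divergence and the Bhattacharyya distance are

$$D(\lambda,\theta)=\psi(\theta)-\psi(\lambda)-\psi'(\lambda)(\theta-\lambda),$$

$$J(\lambda,\theta)=\tfrac12\psi(\lambda)+\tfrac12\psi(\theta)-\psi\big(\tfrac{\lambda+\theta}2\big)=\tfrac12D(\lambda,\theta)-D\big(\lambda,\tfrac{\lambda+\theta}2\big).$$

Thus $0\le J\le D/2$, and $J$ increases as either argument moves away from the other. For $t>0$,

$$D(\lambda,\lambda+t)=\int_0^t(t-s)\,\psi''(\lambda+s)\,ds,\qquad 2J(\lambda,\lambda+t)=\int_0^t\min(s,t-s)\,\psi''(\lambda+s)\,ds. \tag{3}$$

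**Lemma A.2.** *Under A0, for all real $\lambda,t$, with $v=\psi''(\lambda)$,*

$$J(\lambda,\lambda+t)\ge c\min(v,1)\min(t^2,1),\qquad D(\lambda,\lambda+t)\le C(1+|t|)\sqrt{1+v}\;J(\lambda,\lambda+t).$$

*If $\psi''$ is bounded, then $\log\psi''$ is Lipschitz.*

*Proof.* We may freely reflect the family by $(y,\lambda)\mapsto(-y,-\lambda)$. Let $\phi=\log\psi''$ and write $e^{\psi(\lambda)}=\int e^{\lambda y}\nu(dy)$. The function

$$\psi''e^{2\psi}=\tfrac12\iint(y-y')^2e^{\lambda(y+y')}\,\nu(dy)\,\nu(dy')$$

is log-convex by Hölder's inequality. So $\phi''+2e^\phi\ge0$, which is Pearson's inequality between skewness and kurtosis. Consequently $\phi'^2+4e^\phi$ is nondecreasing wherever $\phi'\ge0$.

If $\psi''$ is nondecreasing, this bounds $\phi'$ on $(-\infty,1]$, while $\psi''\ge\psi''(0)$ on $[0,\infty)$. If $\psi''\le\bar V$ and $\phi'(\lambda_0)>2\sqrt{\bar V}$, then $\phi'^2\ge\phi'(\lambda_0)^2-4\bar V>0$ everywhere to the right of $\lambda_0$. This would make $\phi$ unbounded above, so by reflection $|\phi'|\le2\sqrt{\bar V}$. In every case $\psi''(\lambda+s)\ge c\min(v,1)$ for $|s|\le1$, and (3) gives the first inequality.

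For the second, take $t>0$. If $\psi''$ is nondecreasing, (3) gives $D(\lambda,\lambda+t/2)\le D(\lambda,\lambda+t)/4$, so $D\le4J$. Otherwise $\psi''(\lambda+s)\le Cv$ for $0\le s\le1$. Splitting the first integral in (3) at $s_0=\min(t,1)/\sqrt{1+v}$ gives

$$D\le Cts_0v+2(t/s_0)J=(t/s_0)(Cs_0^2v+2J)\le C(t/s_0)J,$$

where the last step uses the first inequality. ∎

### A.2 The basic inequality

At most $n^d$ permutations lie at distance $d$ from $\mathbf I$. Markov's inequality therefore gives the following.

> **Union bound.** If $\mathbb Ee^{\zeta_\Pi}\le1$ for each $\Pi\neq\mathbf I$, then with probability $1-O(n^{-2})$ we have $\zeta_\Pi\le2d\log n$ for all $\Pi\ne\mathbf I$.

Let $\ell_l$ be the log-likelihood ratio of Lemma A.1 for column $l$. Put $D_l(\mathbf b)=\sum_iD(\lambda_{il},\mathbf x_{\Pi(i)}^T\mathbf b)$ and define $J_l(\mathbf b)$ likewise, suppressing $\Pi$. Then $G(\Pi)=\sum_lD_l(\mathbf b_l^\sharp)$ and $\Delta(\Pi)=\sum_l\inf D_l$. Expanding both sides verifies the midpoint identity

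$$\tfrac12\ell_l(\Pi X\mathbf b)+J_l(\mathbf b)=\ell_l\big(\tfrac12X\mathbf b_l^\sharp+\tfrac12\Pi X\mathbf b\big). \tag{4}$$

Let $Z_l$ be the supremum of (4) over $\mathbf b$, and let $Z_l^\sharp$ be its value at $\mathbf b_l^\sharp$. Then $\mathbb Ee^{Z_l^\sharp}=1$, and Lemma A.1 gives $\mathbb Ee^{Z_l/2}\le n^{3p}$. The columns are independent, so the union bound lets us assume

$$\sum_lZ_l\le(4d+6mp)\log n\quad\text{for all }\Pi\ne\mathbf I.$$

Given $(\Pi,B)$, write $J_l=J_l(\mathbf b_l)$, $J_l^\sharp=J_l(\mathbf b_l^\sharp)$ and

$$g_l=\tfrac12\ell_l(\Pi X\mathbf b_l)-\tfrac12\sup_{\mathbf b}\ell_l(X\mathbf b).$$

Call $(\Pi,B)$ a *competitor* if $\Pi\ne\mathbf I$ and $\sum_lg_l\ge-1$. A competitor exists unless $\mathbf I$ is the unique maximizing permutation, so it suffices to rule competitors out.

Let $S$ be the set of the $d$ moved rows. Test the supremum in $g_l$ at $\mathbf b_l^\sharp$ and at $\mathbf b_l$. In the second case the $\psi$ terms cancel. We obtain

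$$g_l\le Z_l-J_l,\qquad g_l\le A_l(\mathbf b_l):=\tfrac12\sum_{i\in S}Y[i,l]\,(\mathbf x_{\Pi(i)}-\mathbf x_i)^T\mathbf b_l, \tag{5}$$

and (4) shows that $A_l(\mathbf b_l^\sharp)=Z_l^\sharp-J_l^\sharp$. Summing the first bound, every competitor satisfies

$$\sum_lJ_l\le1+\sum_lZ_l\le6N,\qquad N:=(n+mp)\log n. \tag{6}$$

### A.3 Consequences of the assumptions

By A2, some $\lambda_{il}$ is nonnegative and some is nonpositive. With A0 this gives $\kappa\le C$. Hence, at a true parameter, Lemma A.2 holds with $\kappa$ in place of $\min(v,1)$ and $V/\kappa$ in place of $1+v$. Also $M\ge c$, because either some $|\lambda_{il}|\le1$ or $2M\ge\psi'(1)-\psi'(-1)$.

Put $\alpha_l=\min\{\|\mathbf b_l-\mathbf b_l^\sharp\|,1\}$ and $\beta=c\kappa n/\gamma$, with $c$ small. Then Lemma A.2 gives

$$J_l\ge\beta\alpha_l^2\ \text{ if } d\le h,\qquad J_l\ge\beta\ \text{ if }\|\mathbf b_l\|>(r+1)/c_1. \tag{7}$$

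For the first bound, apply A2 to $\mathbf b_l-\mathbf b_l^\sharp$ and discard the at most $h\le n/(2\gamma)$ moved rows. For the second, apply A2 to $\mathbf b_l$.

Put $\epsilon=\sqrt{N/(mn)}$, so that the first term on the right of (1) is $\tau:=Kmnx\epsilon\sqrt V$. The gaps also have the trivial upper bound

$$D_l(\mathbf b_l^\sharp)=\sum_{i\in S}\mu_{il}(\lambda_{il}-\lambda_{\Pi(i)l})\le2dMr. \tag{8}$$

Assume $h\ge2$ until Section A.7. Since $\delta^*\ge c_0M/(\kappa\sqrt p)$, condition (2) gives

$$G(\Pi)\ge c\,mdM^2x/(\kappa\sqrt p)\quad\text{for } d\le h. \tag{9}$$

Compare (8) with (9) at a transposition, and with $\tau\le\Delta\le G$ at a cycle of length $\lfloor h\rfloor+1\le 2h$. This gives the first two bounds below, and they imply the third:

$$\frac M\kappa\preceq\sqrt p,\qquad \gamma\epsilon\sqrt V\preceq\frac M{p\log n},\qquad \eta:=\frac{\gamma\epsilon\sqrt V}\kappa\preceq\frac1{\sqrt p\,\log n}. \tag{10}$$

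### A.4 Situation 1: $d\le h$

Let $T=8p\log n$. Since $p\log n\le n\epsilon^2$, we have $T/\beta\le C\eta^2\to0$. Set

$$\sigma_l=\sum_{i\in S}|Y[i,l]|,\qquad q_l=\min\Big\{\frac{\sigma_l^2}{dmM^2},1\Big\}.$$

Call column $l$ *regular* if $Z_l\le T$ and $q_l<1$. Let $U_l=Z_l^\sharp$ for regular columns and $U_l=Z_l$ otherwise. We claim that, for every $B$,

$$g_l\le U_l-J_l^\sharp+rM\alpha_l\big(\sqrt{dmq_l}+d\big). \tag{11}$$

*Regular columns.* Here $\sigma_l=M\sqrt{dmq_l}$, so it is enough to show $g_l\le A_l(\mathbf b_l^\sharp)+r\alpha_l\sigma_l$. If $\alpha_l<1$, this follows from the second bound in (5) and the linearity of $A_l$. If $\alpha_l=1$, the first bound and (7) give $g_l\le T-\beta\le0\le A_l(\mathbf b_l^\sharp)+r\sigma_l$.

*Other columns.* By (5), it is enough to show $J_l\ge J_l^\sharp-dMr\alpha_l$. If $\alpha_l=1$, the right side is nonpositive by (8) and $J\le D/2$. If $\alpha_l<1$, clip each $\mathbf x_{\Pi(i)}^T\mathbf b_l$, $i\in S$, to the interval spanned by the true parameters. This does not increase $J_l$, and it leaves the value within $r\alpha_l$ of $\lambda_{\Pi(i)l}$. On that interval $J(\lambda_{il},\cdot)$ is $M$-Lipschitz, which proves (11).

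For fixed $\Pi$, the variables $q_l$ and $U_l$ depend only on column $l$ of $Y$. Since $\mathbb EY[i,l]^2\le CM^2$, we have $\mathbb Eq_l\le Cd/m$, and so $\mathbb Ee^{q_l}\le1+Cd/m$. Separating the three cases "regular", "$q_l=1$ and $Z_l\le T$" and "$Z_l>T$" gives

$$\mathbb Ee^{U_l/T}\le\mathbb Ee^{Z_l^\sharp/T}+e\,\mathbb Eq_l+\mathbb Ee^{1+(Z_l-T)/2}\le1+Cd/m+en^{-p},$$

where the first term is bounded by Jensen's inequality. By the union bound we may assume, for all $\Pi\neq\mathbf I$,

$$\sum_lq_l\le Cd\log n,\qquad 1+\sum_lU_l\le CT(d\log n+m/n)\le Cmd\,T\epsilon^2.$$

For a competitor, (6) and (7) give $\sum_l\alpha_l^2\le Cm\gamma\epsilon^2/\kappa$. Sum (11) over $l$, and apply the Cauchy–Schwarz inequality and then (10):

$$\frac1{md}\sum_lJ_l^\sharp\preceq T\epsilon^2+xM\epsilon\sqrt{\frac{\gamma\log n}\kappa}\preceq\frac{M^2}{pV\log n}+\frac{xM^2}{p\sqrt{\kappa V\log n}}\preceq\frac1{\sqrt{\log n}}\cdot\frac{M^2}{\sqrt{p\kappa V}}.$$

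On the other hand, Lemma A.2 with $|t|\le2r$, together with (9), gives

$$\frac1{md}\sum_lJ_l^\sharp\succeq\frac{G(\Pi)}{md\,x\sqrt{V/\kappa}}\succeq\frac{M^2}{\sqrt{p\kappa V}}.$$

These bounds are incompatible, so no competitor has $d\le h$.

### A.5 Situation 2: $d>h$

Let $(\Pi,B)$ be a competitor. If $\|\mathbf b_l\|\le(r+1)/c_1$, Lemma A.2 applies with $1+|t|\preceq x^2$ and gives $D_l(\mathbf b_l)\preceq x^2\sqrt{V/\kappa}\,J_l$. Otherwise (7) and (8) give $D_l(\mathbf b_l^\sharp)\le2nMr\preceq(\gamma Mx/\kappa)J_l$. In either case we have bounded $\inf D_l$. Summing, and using (6) and (10),

$$\frac{\Delta(\Pi)}\tau\preceq\frac{x\epsilon}{\sqrt\kappa}+\frac{\gamma M\epsilon}{\kappa\sqrt V}\le\eta\Big(x+\frac M\kappa\Big)\preceq\frac1{\log n}.$$

This contradicts (1). Hence $\hat\Pi=\mathbf I$ with probability tending to one.

### A.6 Bound of $\|\hat{\mathbf b}_l-\mathbf b_l^\sharp\|$

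Let $\boldsymbol\xi=\sum_i(Y[i,l]-\mu_{il})\mathbf x_i$, so that $\mathbb E\|\boldsymbol\xi\|^2\le C_0^2npV$. By (7) with $\Pi=\mathbf I$, for $\|\mathbf u\|\le1$,

$$\ell_l\big(X(\mathbf b_l^\sharp+\mathbf u)\big)=\boldsymbol\xi^T\mathbf u-D_l(\mathbf b_l^\sharp+\mathbf u)\le\|\boldsymbol\xi\|\|\mathbf u\|-\beta\|\mathbf u\|^2. \tag{12}$$

The left side is concave and vanishes at $\mathbf u=0$. So if $\|\boldsymbol\xi\|<\beta$, its maximizer exists and has norm at most $\|\boldsymbol\xi\|/\beta$. This ratio is $O_p(\gamma\sqrt{pV/n}/\kappa)$, and $\gamma\sqrt{pV/n}/\kappa\le\eta\to0$. The theorem follows for $h\ge2$.

If $\psi''$ is monotone, (12) holds for every $\mathbf u$: use the rows from A2 whose parameters move in the direction in which $\psi''$ increases. The rate then needs neither A3 nor (10).

### A.7 The degenerate case $h<2$

Now (2) is empty and (1) applies to every transposition. In particular, for $i\ne j$,

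$$\max\{\tau,\ Kmpx\}\le\sum_l(\mu_{il}-\mu_{jl})(\lambda_{il}-\lambda_{jl}). \tag{13}$$

Suppose $\psi''$ is bounded. The right side is then $\preceq mx^2$, so $p\preceq x\le C_0\sqrt p$, which forces $r\preceq1$. Lemma A.2 gives $V\ge n^{-o(1)}$, and then $\tau\ge Kmx\sqrt{nV}$ contradicts (13).

So $\psi''$ is monotone, say nondecreasing. Then $V=\psi''(\lambda_+)\ge\psi''(0)$, where $\lambda_+=\max\lambda_{il}$. From $\tau\le4mVr^2$ and $\tau^2=K^2x^2VmnN$ we get $\tau\succeq nN$. For $\lambda,\theta\le\lambda_+$ and any $s>0$, (3) gives $|\psi'(\theta)-\psi'(\lambda)|\le2sV+2J(\lambda,\theta)/s$. Hence

$$|\psi'(\theta)-\psi'(\lambda)|\le4\sqrt{VJ(\lambda,\theta)}. \tag{14}$$

Take a competitor. If $\|\mathbf b_l\|\le2r/c_1$, Lemma A.2 gives $D_l(\mathbf b_l)\preceq x^2\sqrt VJ_l$. Otherwise some fitted parameter exceeds $\lambda_+$ by at least $c_1\|\mathbf b_l\|/2$, so $J_l\ge cV\|\mathbf b_l\|^2$. Every displacement $t$ in that column then satisfies $|t|\le Cx\sqrt{J_l/V}$. We have $D\le4J$ for $t>0$, and $D\le4|t|\sqrt{VJ}$ for $t<0$ by (14). The Cauchy–Schwarz inequality gives $D_l(\mathbf b_l)\le Cx\sqrt n\,J_l$.

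By (6), columns of the second kind contribute $O(x\sqrt nN)=o(\tau)$ in total. Since $\Delta(\Pi)\ge\tau$,

$$\sum_lJ_l\succeq\tau/(x^2\sqrt V)\succeq m\sqrt n. \tag{15}$$

If $m\ge n^{3/4}$, this contradicts (6), because $p=O(n^a)$.

If $m<n^{3/4}$, we count permutations more carefully. Define the open intervals $I_{il}=\{\theta:J(\lambda_{il},\theta)<7N\}$. The $n$ boxes $\prod_lI_{il}$ are disjoint. Indeed, clipping a common point at $\lambda_+$ and using (13) and (14) would give $\tau\le Cmr\sqrt{VN}$, that is, $n\preceq m$.

Whenever $\sum_lJ_l\le6N$, row $\Pi(i)$ of $XB$ lies in box $i$, and this survives a small perturbation of $B$. So $\Pi$ is determined by specifying, for each $l$, a cell cut out by the at most $2n^2$ hyperplanes on which some $\mathbf x_j^T\mathbf b_l$ is an endpoint of some $I_{il}$. Such $\Pi$ therefore lie in a deterministic set of size at most $n^{3mp}$. By Markov's inequality, with probability at least $1-n^{-mp}$ all of them satisfy $\sum_lZ_l\le14mp\log n$. The first inequality in (6) now contradicts (15).

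The rate follows from the last paragraph of Section A.6. This completes the proof of Theorem 3.1. ∎

## B On Assumption A3

### B.1 Explanation of Example 3.1

Let $t_k=(k+1)^6-k^6$. Then $f_\lambda(k+1)/f_\lambda(k)=e^{\lambda-t_k}$ and $t_k-t_{k-1}=30k^4+30k^2+2$. The mass of a point at distance $j$ from a mode is thus at most $e^{-j(j-1)}$. So $\psi''$ is bounded and A0 holds.

Let $k_1,\dots,k_n$ consist of $\lfloor n/3\rfloor$ consecutive integers running down from $-n$, with the rest running up from $n$. Put

$$\lambda_i=t_{k_i}-\tfrac12\log n,\qquad \mathbf x_i=\lambda_i/n^5,\qquad B^\sharp=n^5.$$

Then A1 holds, and A2 holds with $\gamma=4$. The response $Y^\sharp[i]$ equals $k_i+1$ with probability $\sim n^{-1/2}$. Values other than $k_i$ and $k_i+1$ contribute $O(e^{-n})$ to its mass and to its first two moments. Hence

$$\mu_i=k_i+o(1),\qquad \kappa\sim V\sim n^{-1/2},\qquad M\asymp n,\qquad \delta^*=O(n^{3/2}).$$

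Also $w:=\min_{i\ne j}|\lambda_i-\lambda_j|\asymp n^4$, and $|\lambda_i-\lambda_j|\le Cn^4|\mu_i-\mu_j|$.

*Condition (2).* Let $Q=\sum_i(\lambda_i-\lambda_{\Pi(i)})^2\ge dw^2$. For small $c$, the numbers $\mu_i-2cn^{-4}\lambda_i$ increase with $\lambda_i$. The rearrangement inequality gives

$$G(\Pi)=\sum_i\mu_i(\lambda_i-\lambda_{\Pi(i)})\ge cn^{-4}Q.$$

The two terms in (2) are $O(n^{-17/4}Q\sqrt{\log n})$ and $O(dn^{5/2})$. Both are $o(G(\Pi))$.

*Condition (1).* Suppose $\max_i|\lambda_i-s\lambda_{\Pi(i)}|<w/3$ for some real $s$. Then $s>0$, because all $|\lambda_i|\asymp n^5$ and the numbers of positive and negative $\lambda_i$ differ. Comparing largest absolute values gives $|s-1|\lambda_{\max}<w/3$. So $|\lambda_i-\lambda_{\Pi(i)}|<w$ for all $i$, and $\Pi=\mathbf I$.

By Lemma A.2 and convexity, $D(\lambda_i,\lambda_i+t)\ge c\kappa|t|$ for $|t|\ge1$. Thus $\Delta(\Pi)\ge cn^{7/2}$ for every $\Pi\ne\mathbf I$, while the right side of (1) is $O(n\log n)$.

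*Failure of recovery.* There are at least $cn$ disjoint pairs with consecutive $k_i$. Each has equal responses with probability $\sim n^{-1/2}$, independently of the others. So $Y$ has two equal entries with probability tending to one, and exchanging them leaves the likelihood unchanged. On this event, under a uniform prior on $\Pi^\sharp$, no permutation has posterior probability above $1/2$. Both claims follow. ∎

### B.2 Proof of Proposition 3.2

(i) For a standard normal vector $\mathbf z\in\mathbb R^p$, A2 gives

$$c_1\mathbb E\|\mathbf z\|\le\mathbb E\max_i\mathbf x_i^T\mathbf z\le x\sqrt{2\log n},$$

so $\sqrt p/x\le C\sqrt{\log n}$. Neither (8) nor (9) uses A3, and (8) holds with $\lambda_{\max}$ in place of $r$. Comparing them at a transposition gives $M/\kappa\le C\lambda_{\max}\sqrt{\log n}$. In both families $M/\kappa\ge\frac12e^{\lambda_{\max}}$, since the interval spanned by the true parameters contains zero. Hence $\lambda_{\max}=O(\log\log n)$, which implies A3.

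(ii) Here $\psi(\lambda)=V\lambda^2/2$ and $D=4J$. Section A.2 does not use A3, so a competitor has $\Delta(\Pi)\le24N$. The right side of (1) exceeds $24N$ when $K$ is large. Hence $2\le d\le h$.

Since $\lambda_{\max}\le CM$, comparing (1) with (8) at distance $\lfloor h\rfloor+1$ gives $N\le CmhM^2$. In particular $mM^2\ge cp\log^2n$. The standard chi-square tail bound then shows that, with probability tending to one, every row of $Y$ has norm at most $CM\sqrt m$.

The first bound in (7) now holds with $\|\mathbf b_l-\mathbf b_l^\sharp\|$ in place of $\alpha_l$. Therefore

$$\|B-B^\sharp\|_F^2\le6N/\beta\le CmM^2/(p\log n).$$

The union bound gives $\sum_lZ_l^\sharp\le2d\log n$. Summing the second inequality in (5),

$$\tfrac14G(\Pi)\le1+2d\log n+C\,\frac{mdM^2x}{\sqrt{p\log n}}=o\Big(\frac{mdM^2x}{\sqrt p}\Big).$$

This contradicts (9). The rate follows from the last paragraph of Section A.6. ∎
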